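# On the Evolution of Monotone Conjunctions: One Tolerance or Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** To evolve monotone conjunctions in their natural representation under a binomial distribution, the swapping algorithm of Diochnos [3] is given the parameter $p$ and uses two tolerances. We show that either resource can be removed, but not both.

With two tolerances, one local search algorithm that knows nothing about the distribution evolves monotone conjunctions under every *exchangeable* distribution. These are exactly the distributions for which the structure theorem for best approximations holds.

With one tolerance the answer is arithmetic. Consider algorithms whose tolerance tends to zero and whose guarantee survives an increase of the sample size. Such an algorithm can serve a set of binomial parameters only if the set is a finite subset of $\mathcal F_y=\{y^{1/r}\mid r\in\mathbb N^*\}$ for some $y\in(0,1)$. Conversely, every such set with efficiently computable $y$ can be served. For example, one tolerance suffices for $\{1/2,1/4\}$ and does not suffice for $\{1/2,1/3\}$.

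**Keywords:** evolvability, local search, tolerance, binomial distributions, exchangeable distributions, Boolean loss, multiplicative dependence

## 1 Introduction

In Valiant's framework of *evolvability* [12], a hypothesis changes by mutation and selection. A mutant counts as beneficial or deleterious only if its fitness differs from that of its parent by more than a *tolerance*. The tolerance is allowed to depend on the parent. Feldman [7, 8] showed that this freedom adds no power when the representations can be designed at will. We ask what it is worth when the hypotheses have to be conjunctions.

Valiant's swapping algorithm evolves monotone conjunctions under the uniform distribution [12]. Diochnos and Turán [5] simplified its analysis with a structure theorem for best approximations, and treated product distributions with covariance as the fitness. Kanade, Valiant and Vaughan [10] allowed negations and drifting targets. With Boolean loss, no algorithm works for all distributions [9].

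The closest work is that of Diochnos [3] on the binomial distributions $\mathcal B_{n,p}$. His algorithm computes from $p$ a frontier $q$ for the length of the hypothesis. It uses a fine tolerance up to the frontier and a coarse one beyond it. Its sample size is unbounded as $p$ approaches a member of $\mathcal F=\{2^{-1/r}\mid r\in\mathbb N^*\}$. Certain intervals of parameters are discussed in [3, Section 8] for hypotheses of bounded length, and in [4] for a different mutation mechanism.

In this paper we determine whether the knowledge of $p$ and the second tolerance are needed.

*Two tolerances.* We let the tolerance depend only on the parity of the length of the hypothesis. A single algorithm, changing at most two variables at a time, then succeeds under every distribution that is invariant under permutations of the variables (Theorem 2). This includes all binomial distributions, their mixtures, and the uniform distributions on Hamming slices. The bounds do not depend on the distribution, so $\mathcal F$ is no longer exceptional. Evolvability of this family with *some* representation follows readily from [7]; the point here is the natural representation.

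*One tolerance.* Removing $r$ variables from a hypothesis of length $q+r$ costs exactly $2p^q(1-p^r)$ if they all belong to the target, and less otherwise. A tolerance just below this value tells the two cases apart. We call this *resonance*. It lets one tolerance serve any finite part of $\mathcal F_y$, and in particular any single rational $p$ (Theorem 3). We then show that every fixed-tolerance algorithm with conjunction hypotheses must resonate, whatever its neighborhoods and auxiliary memory. It follows that no other sets of parameters can be served (Theorem 4). This lower bound uses the two conventions of Definition 2. The role of multiplicative dependence recalls Cobham's theorem [2], which we do not use.

Section 2 recalls the model and Section 3 presents the algorithms. Section 4 collects the facts they share. Sections 5 and 6 prove convergence, Section 7 proves the lower bound, and Section 8 contains further remarks.

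## 2 Definition of Evolvability

Hypotheses and targets take values in $\{-1,1\}$. Under a distribution $\mathcal D$ on $\{0,1\}^n$, the *performance* of $h$ for a target $c$ is $\mathrm{Perf}(h)=\mathbb E_{\mathcal D}[h(x)c(x)]$. The *empirical performance* $\nu(h)$ is the corresponding average over $s$ independent examples, drawn afresh in each generation. Let $\mathcal C$ be the class of monotone conjunctions. We assume $n\ge2$ and $0<\varepsilon,\delta<1$.

As in [12, 3], an *evolution algorithm* has a class of representations and a randomized polynomial-time mutator. Given the current representation $h$, $n$ and $\varepsilon$, the mutator outputs a neighborhood $N\ni h$ of polynomial size, with weights that are at least inverse polynomial. A tolerance $t$ is computed from $h,n,\varepsilon,\delta$. It lies between two positive, polynomially related polynomials $t_-(1/n,\varepsilon)$ and $t_+(1/n,\varepsilon)$.

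A neighbor $h'$ is *beneficial* if $\nu(h')>\nu(h)+t$, *deleterious* if $\nu(h')<\nu(h)-t$, and *neutral* otherwise. The next representation is drawn by weight from the beneficial neighbors, or from the neutral ones if none is beneficial.

**Definition 1.** An algorithm *evolves* $\mathcal C$ over a family of distributions if there are a sample size $s$ and a number of generations $g$, polynomial in $n,1/\varepsilon,1/\delta$, with the following property. For every distribution in the family, every target in $\mathcal C$ and every initial representation, the performance after $g$ generations is at least $1-\varepsilon$ with probability at least $1-\delta$. The algorithm has *fixed tolerance* if $t$ does not depend on the current representation.

The algorithm may depend on the family, but it is not told which member it faces.

**Definition 2.** Such an algorithm is *standard* if $t_+(0,0)=0$ and its guarantee remains valid when $s$ is replaced by any larger polynomial.

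The second condition holds whenever the analysis uses the samples only to bound the estimation errors, as in [12, 5, 10, 3].

## 3 Preliminaries

We identify a monotone conjunction with its set of variables. This is the *natural representation*, written $\mathcal H=\mathcal C$. The *full conjunction* contains all $n$ variables. Variables of the target are *good* and the others are *bad*. Throughout,
$$k=|h|,\qquad \ell=|c|,\qquad m=|h\cap c|,\qquad u=\ell-m,\qquad j=|h\cup c|=k+u .$$
To *flip* a variable is to add it to $h$ if it is absent and to remove it otherwise.

Under $\mathcal B_{n,p}$ the variables are independent and each is true with probability $p$. A distribution is *exchangeable* if the probability of a point depends only on its number of ones.

### 3.1 The Parity Algorithm

Let
$$\gamma=\frac{\varepsilon}{5n},\qquad \beta=\frac1{16n^3},\qquad \tau=\frac{\gamma\beta}{4n^2},\qquad \alpha=\frac\tau8,\qquad \sigma=\frac{\tau^2}{64}.$$

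**Algorithm 1.** The tolerance is $\tau$ if $|h|$ is odd and $\sigma/2$ if $|h|$ is even. The neighborhood is $\{h,h'\}$ with equal weights, where $h'$ is obtained as follows.

1. With probability $\alpha$, flip a uniformly random variable.
2. With probability $\beta/2$, add a uniformly random pair of absent variables.
3. With probability $\beta/2$, remove a uniformly random pair of present variables.
4. Otherwise, choose two variables independently and uniformly. If exactly one of them is in $h$, swap it for the other.

If the chosen operation is impossible, then $h'=h$.

Odd lengths are used to locate the frontier, and even lengths to identify the good variables. The use of a coarse tolerance to shorten long hypotheses is taken from the swapping algorithm [12, 5, 3].

### 3.2 The Resonant Algorithm

Fix a polynomial-time computable real $y\in(0,1)$, an integer $R\ge1$, and a rational $\kappa$ with $0<\kappa\le1-y^{1/R}$. Given $\varepsilon$, choose an integer $M>R$ with $y^M\le\kappa^2\varepsilon/24$ and $y^M=\Omega(\varepsilon)$. Let
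$$\theta=2y^M(1-y),\qquad \xi=\kappa y^{2M},$$
and let $t$ be a rational number in $[\theta-3\xi,\ \theta-\xi]$. Since $\kappa\le1-y$,
$$4\xi\le(1-y)\theta/12,\qquad \theta/2<t<\theta,\qquad \xi<t/2. \tag{1}$$
The $2R$ lengths $rM$ and $rM+r$, for $1\le r\le R$, are distinct. We call them *special*.

**Algorithm 2.** The tolerance is always $t$, and the members of a neighborhood have equal weights.

1. With probability $1/(2n)$ the generation is *exceptional*. The neighborhood is $\{h,h'\}$, where $h'$ is chosen uniformly among $n+1$ options: the $n$ single flips and the full conjunction.
2. Otherwise the generation is *ordinary*. The neighborhood consists of $h$ together with
   - all additions of $r$ variables, if $|h|=rM$ with $1\le r\le R$;
   - all removals of $r$ variables, if $|h|=rM+r$ with $1\le r\le R$;
   - all removals of one variable, if $|h|$ is not special.

## 4 Foundations for Evolvability

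Let $\mathcal D$ be exchangeable, and let $a_i$ be the probability that $i$ given variables are all true. For $0\le i<n$ put $d_i=2(a_i-a_{i+1})$. Then $d_i/2$ is the probability that $i$ given variables are true and one more given variable is false. Hence $2\ge d_0\ge d_1\ge\dots\ge0$. We have
$$1-\mathrm{Perf}(h)=2(a_k+a_\ell-2a_j)=\sum_{i=k}^{j-1}d_i+\sum_{i=\ell}^{j-1}d_i . \tag{2}$$

A *best $q$-approximation* of $c$ maximizes the performance among hypotheses of length at most $q$. The structure theorem of [5, 3] says that binomial distributions have property (ii) below.

**Theorem 1 (Scope of the Structure Theorem).** *For a distribution $\mathcal D$ the following are equivalent.*

*(i) $\mathcal D$ is exchangeable.*

*(ii) For every $c$ and every $q<|c|$, every conjunction of $q$ good variables is a best $q$-approximation of $c$.*

*Proof.* Assume (i). If $k\le q<\ell$, then (2) is at least $\sum_{i=q}^{\ell-1}d_i$, and any $q$ good variables attain this value.

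Assume (ii), and let $c$ be the full conjunction. Then $\mathrm{Perf}(h)=1-2\Pr[h=1]+2\Pr[c=1]$, so $\Pr[h=1]$ depends only on $|h|$. Inclusion–exclusion gives (i). ∎

Equation (2) also gives the change $\Delta=\mathrm{Perf}(h')-\mathrm{Perf}(h)$ caused by a mutation.

| Mutation | $\Delta$ |
|---|---|
| add a good variable | $d_k$ |
| add a bad variable | $d_k-2d_j$ |
| remove a good variable | $-d_{k-1}$ |
| remove a bad variable | $-d_{k-1}+2d_{j-1}$ |
| swap a bad variable out and a good one in | $2d_{j-1}$ |
| swap a good variable out and a bad one in | $-2d_j$ |

Other swaps have $\Delta=0$. A flip between lengths $k$ and $k+1$ has $|\Delta|\le d_k$. If $h\supsetneq c$, then removing a bad variable has $\Delta=d_{k-1}\ge0$.

### 4.1 On Accurate Estimates

Fix an inverse polynomial precision $\xi$. We use $\xi=\sigma/4$ for Algorithm 1, and the value from Section 3.2 for Algorithm 2. Modify the process as follows: in any generation where some estimate errs by $\xi/2$ or more, use the true performances instead. We call the resulting Markov chain the *accurate chain*. In this chain a neighbor is

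- beneficial if $\Delta\ge t+\xi$, and not beneficial if $\Delta\le t-\xi$;
- deleterious if $\Delta\le-t-\xi$, and not deleterious if $\Delta\ge-t+\xi$.

A set of hypotheses is *closed* if the accurate chain never leaves it. It is *accessible* from $h$ if the chain started at $h$ visits it within $\mathrm{poly}(n,1/\varepsilon)$ generations with probability at least $1/\mathrm{poly}(n,1/\varepsilon)$. These polynomials may depend only on the algorithm, and not on $h$, $c$, $\mathcal D$ or $s$. By the strong Markov property, a bounded number of accessibility statements can be chained.

**Lemma 1.** *Suppose that for every target and every distribution in a family, some closed set of hypotheses of performance at least $1-\varepsilon$ is accessible from every hypothesis. Then the algorithm evolves $\mathcal C$ over the family, for every sufficiently large sample size.*

*Proof.* Suppose the set is reached within $T$ generations with probability at least $\rho$. After $g\ge T\lceil\rho^{-1}\ln(2/\delta)\rceil$ generations, the accurate chain is in the set with probability at least $1-\delta/2$.

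By Hoeffding's inequality, the real process differs from the accurate chain with probability at most $2g\,(\max|N|)\,e^{-s\xi^2/8}$. This is at most $\delta/2$ for all $s$ above a polynomial bound. ∎

Sections 5 and 6 concern the accurate chain.

## 5 Convergence with Two Tolerances

Consider Algorithm 1 under an exchangeable distribution, and put $d_n=0$. A proposal that is not deleterious is accepted with probability at least $1/2$. A proposal that is not beneficial is accepted with probability at most $1/2$. Thus a prescribed mutation with $\Delta\ge0$ takes place with probability at least
$$\frac{\alpha}{2n}\ \text{ for a flip},\qquad \frac{\beta}{2n^2}\ \text{ for a pair},\qquad \frac1{2n^2}\ \text{ for a swap}. \tag{3}$$
Call the target *long* if $d_\ell\le\gamma$, and *short* otherwise.

### 5.1 Long Target

Let $q_0\le\ell$ be least with $d_{q_0}\le5\gamma$, and let $G=\{h: |h|\ge q_0\}$. For $h\in G$, the sums in (2) have at most $n$ terms in total, each at most $5\gamma$. Hence $\mathrm{Perf}(h)\ge1-\varepsilon$.

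Adding one or two variables to a hypothesis of length $k<q_0$ gains at least $d_k-4d_\ell>\gamma\ge\tau+\xi$. Therefore every removal that ends at a length below $q_0$ is deleterious. So $G$ is closed, and outside $G$ the length never decreases. By (3), the expected time to reach $G$ is at most $2n^2/\alpha$. Thus $G$ is accessible.

### 5.2 Short Target

By (2), every $h\ne c$ has $1-\mathrm{Perf}(h)\ge d_\ell>\gamma$, so $\{c\}$ is closed. We show that it is accessible. Define
$$q=\min\{i: d_i\le\tau/4\},\qquad v=\max\{i: d_i\ge\sigma\}.$$
Then $\ell<q\le n$. The algorithm knows neither number.

For $h\ne c$, a *step toward $c$* adds a missing good variable if there is one, and removes a bad variable otherwise. It has $\Delta\ge0$ and changes the parity of the length.

**Lemma 2 (Finding the Frontier).** *The set $\{c\}\cup\{h: k\text{ even},\ \ell\le k\le q+2\}$ is accessible from every hypothesis.*

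*Proof.* After at most one step toward $c$, either we are at $c$ or $k$ is odd. Let $W$ be the set of hypotheses of odd length in $[\ell-1,q+1]$. From $W$, at most one further step toward $c$ reaches the required set. So it suffices to reach $W$ from any odd length.

Suppress the flips for the moment, so that the length stays odd. We claim that the expected time to reach $W$ is at most $1/\tau$.

While $k\ge q+2$, adding or removing a pair has $|\Delta|\le2d_q\le\tau/2$ and is neutral. The length therefore moves by $2$ in each direction with probability $\beta/4$, except that it cannot exceed $n$. This walk has $L\le n/2$ levels above $W$. Its expected hitting time of $W$ is at most $2L(L+1)/\beta\le n^2/\beta\le1/\tau$.

While $k\le\ell-2$, at least two good variables are missing, and adding two of them gains at least $2\gamma$. No accepted mutation loses more than $2\tau$. By (3), the expected gain per generation is at least $\gamma\beta/n^2-2\tau=2\tau$. Performance lies in $[-1,1]$, so by optional stopping the expected time to reach $W$ is at most $1/\tau$.

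This proves the claim. Hence $W$ is reached within $2/\tau$ generations with probability at least $1/2$. A flip is proposed during that time with probability at most $2\alpha/\tau=1/4$. So $W$ is accessible in the original chain. ∎

We need hypotheses with $j\le v$, where the fine tolerance detects the effect of a swap. Under a binomial distribution one bounds $d_j$ from below using independence. Here $d_j$ may vanish for most hypotheses, and we use a second moment instead.

**Lemma 3 (Visible Swaps).** *Let $k\le\min\{q+2,n\}$. A uniformly random hypothesis of length $k$ has $j\le v+4$ with probability at least $\sigma/2$.*

*Proof.* Let $A$ and $B$ be independent uniform $(q-1)$-subsets of $\{x_1,\dots,x_{n-1}\}$. Let $\varphi(x)$ be $0$ if $x_n=1$, and otherwise the probability over $A$ that $x$ satisfies $A$. Then
$$\tfrac12\,\mathbb E\big[d_{|A\cup B|}\big]=\mathbb E_{\mathcal D}[\varphi^2]\ \ge\ (\mathbb E_{\mathcal D}[\varphi])^2=\tfrac14d_{q-1}^2>\sigma .$$
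Since every $d_i$ is at most $2$, we have $d_{|A\cup B|}\ge\sigma$ with probability at least $\sigma/2$. On this event $|A\cup B|\le v$.

By symmetry, the law of $j$ is unchanged if $c$ is also uniformly random of length $\ell$, independently of $h$. Delete $x_n$ from $h$ and from $c$. Then pad or trim each at random, within $\{x_1,\dots,x_{n-1}\}$, to size $q-1$. This produces $A$ and $B$ as above. Nothing is trimmed from $c$, and at most three variables are trimmed from $h$. Hence $j\le|A\cup B|+4$. ∎

**Lemma 4 (Drift).** *From a hypothesis of length $k\le q+2$, the set of hypotheses of the same length with $j\le v+4$ is accessible.*

*Proof.* With probability at least $1-3n^2(\alpha+\beta)\ge1/2$, the next $3n^2$ generations all use operation 4. Condition on this event. In each generation, the overlap $m$ rises with probability between $f(m)$ and $2f(m)$, and falls with probability at most $b(m)$, where
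$$f(m)=\frac{(k-m)(\ell-m)}{n^2}\le\frac14,\qquad b(m)=\frac{m(n-k-\ell+m)}{n^2}\le\frac14 .$$

Let $Y$ be the birth and death chain with probabilities exactly $f$ and $b$; this is a lazy Bernoulli–Laplace chain. Its stationary law $\pi$ is that of the overlap of a uniformly random hypothesis of length $k$.

Drive all the processes with one uniform number in $[0,1]$ per generation. A process falls when the number lies in an initial segment of the appropriate length, and rises when it lies in a final segment. No two processes then move in opposite directions. Consequently $m$ stays at or above the copy of $Y$ with the same starting point, and any two copies of $Y$ stay ordered.

Since $f(m)-b(m)=(k\ell-mn)/n^2$, the expected gap between two copies of $Y$ shrinks by a factor $1-1/n$ in each generation. After $3n^2$ generations, $Y$ is therefore within total variation distance $ne^{-3n}\le2^{-n-1}$ of $\pi$.

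By Lemma 3, the event $\{m\ge k+\ell-v-4\}$ has $\pi$-probability at least $\sigma/2$. Being positive, this probability is also at least $2^{-n}$. So $Y$, and hence $m$, ends in the event with probability at least $\sigma/4$. ∎

**Lemma 5 (Identification).** *The target is accessible from every hypothesis with $k$ even, $k\ge\ell$ and $j\le v+4$.*

*Proof.* Call $h$ *final* if $h\supseteq c$ and $k\le\ell+1$. From a final hypothesis, at most one step toward $c$ reaches $c$.

A nonfinal $h$ with $k\ge\ell$ has a *reducing move*. If $h\not\supseteq c$, swap a bad variable for a missing good one. If $h\supseteq c$, remove two bad variables. This move has $\Delta\ge0$, lowers $j$, and keeps the length even and at least $\ell$. After at most four prescribed reducing moves, either $h$ is final or $j\le v$. Assume the latter, and run the chain until $h$ is final.

A *mishap* is the proposal of a flip, or the proposal of operation 2 or 3 while $h\not\supseteq c$. Until a mishap occurs, the length stays even and at least $\ell$. Moreover, $j$ does not increase. Indeed, a swap that increases $j$ loses $2d_j\ge2\sigma$, and adding a pair to $h\supseteq c$ loses $d_j+d_{j+1}\ge\sigma$. Both losses exceed $t+\xi=3\sigma/4$.

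If $h\not\supseteq c$, a reducing move has probability at least $1/(2n^2)$ and a mishap has probability at most $2\beta$. If $h\supseteq c$, the corresponding bounds are $\beta/(2n^2)$ and $\alpha$. In both cases the second bound is at most $1/(4n)$ times the first. So a mishap precedes the next decrease of $j$ with probability at most $1/(4n)$.

At most $n$ decreases are needed, so the total probability of a mishap is at most $1/4$. The expected time until $h$ is final or a mishap occurs is at most $2n^3/\beta$. Hence $h$ becomes final within $8n^3/\beta$ generations with probability at least $1/2$. ∎

Lemmas 2, 4 and 5 show that a short target is accessible from every hypothesis. The two tolerances are polynomials in $1/n$ and $\varepsilon$ without constant term, and $\tau^3\le\sigma/2\le\tau$. Together with Section 5.1 and Lemma 1, this proves the following.

**Theorem 2.** *Algorithm 1 is a standard algorithm that evolves $\mathcal C$, with $\mathcal H=\mathcal C$, over the family of all exchangeable distributions.*

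## 6 Convergence with One Tolerance

Consider Algorithm 2 under $\mathcal B_{n,p}$, where $p=y^{1/r}$ and $1\le r\le R$. Constants in this section depend only on $y$, $R$ and $\kappa$. Note that $\kappa\le1-p\le1-y$.

Put $q=rM$, so that $\theta=2(p^q-p^{q+r})$. Here we let $d_i=2p^i(1-p)$ for all $i\ge0$. By (2), a move from $(k,j)$ to $(k',j')$ has
$$\Delta=2(p^k-p^{k'})-4(p^j-p^{j'}). \tag{4}$$

We build paths from a bounded number of pieces of two kinds.

- A *prescribed move* is a given flip, or the jump to the full conjunction, with $\Delta\ge-t+\xi$. It takes place with probability at least $1/(4n(n+1))$.
- A *stretch* is a task whose expected duration is at most $4n$ when all generations are ordinary. The next $8n$ generations are all ordinary with probability at least $2^{-8}$. So a stretch is completed in that time with probability at least $2^{-9}$.

Call the target *long* if $d_\ell<2t$, and *short* otherwise.

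### 6.1 Long Target

Here $4p^\ell<4t/\kappa$. Let $q_0\le\ell$ be least with $d_{q_0}\le6t/\kappa$, and let $G=\{h:|h|\ge q_0\}$. For $h\in G$,
$$1-\mathrm{Perf}(h)\le4p^{q_0}\le12t/\kappa^2\le\varepsilon .$$
If $k<q_0$ and $k'>k$, then (4) gives $\Delta\ge d_k-4p^\ell>2t$. So every move out of $G$ is deleterious, and from outside $G$ the jump to the full conjunction is beneficial. Thus $G$ is closed and accessible.

### 6.2 Short Target

By (2), every $h\ne c$ has $1-\mathrm{Perf}(h)\ge d_\ell\ge2t$, so $\{c\}$ is closed. Also $\ell<q$, because $d_q\le\theta<2t$.

**Lemma 6 (Resonance).** *Let $h\subset h'$, with $|h|=q$ and $|h'|=q+r$. If all variables of $h'\setminus h$ are good, then the move from $h$ to $h'$ is beneficial and its reverse is deleterious. Otherwise the move is not beneficial and its reverse is not deleterious.*

*Proof.* In the first case $j'=j$, so $\Delta=\theta\ge t+\xi$. In the second case $j'>j$ and $j\le2q$. Then (4) gives $\Delta\le\theta-4p^{2q}(1-p)\le\theta-4\xi\le t-\xi$. ∎

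Let $Z=\{h: h\supseteq c,\ |h|\le q+r\}$. We reach $c$ in four stages.

*Covering the target.* If $p^u\le1/2$, the jump to the full conjunction has $\Delta=2p^k(1-2p^u)+2p^n>0$. Otherwise $u$ is bounded by a constant, and prescribed moves add the missing variables. Either way we obtain $h\supseteq c$. If $h\in Z$, go to the last stage.

*Descending to length $q+r$.* Above this length, removing one variable loses at most $d_{q+r}\le y\theta\le\theta-4\xi\le t-\xi$, by (1). At a length that is not special, an ordinary generation therefore shortens $h$ with probability at least $1/2$. At a special length we use a prescribed removal. So at most $2R$ prescribed moves and $2R+1$ stretches lead to length $q+r$. Good variables may be lost on the way.

*Collecting good variables.* At length $q+r>\ell$, the hypothesis contains a bad variable. By Lemma 6, an ordinary generation moves to length $q$ with probability at least $1/2$, and any such move loses at most $r-1$ good variables. At length $q$, if $u\ge r$, an ordinary generation adds $r$ good variables with certainty.

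Each round trip from length $q$ therefore lowers $u$. In expected time at most $3n+2\le4n$, we are at length $q$ with $u<r$. This is one stretch. Fewer than $r$ prescribed additions now lead to $Z$.

*Removing bad variables.* When $h\supsetneq c$, removing a bad variable gains $d_{k-1}$ and removing a good one loses $d_{k-1}$. Fix a constant integer $w$ with $p^w\le\kappa/2$. From $Z$, at most $w+r$ prescribed removals of bad variables lead to $c$ or to a length $k\le q-w$.

For such $k$ we have $d_{k-1}\ge2\kappa p^{q-w}\ge4p^q\ge2t$. So at a length that is not special, an ordinary generation removes a bad variable with certainty. At special lengths we use prescribed removals of bad variables. At most $2R$ prescribed moves and $2R+1$ stretches lead to $c$.

The neighborhoods have size $O(n^R)$, while $t=\Theta(\varepsilon)$, $t\le\varepsilon/12$ and $\xi=\Theta(\varepsilon^2)$. Lemma 1 now gives the following.

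**Theorem 3.** *Let $y\in(0,1)$ be polynomial-time computable, and let $P$ be a finite subset of $\mathcal F_y$. For a suitable $R$, Algorithm 2 is a standard fixed-tolerance algorithm that evolves $\mathcal C$, with $\mathcal H=\mathcal C$, over $\{\mathcal B_{n,p}: p\in P\}$.*

## 7 The Limits of One Tolerance

**Definition 3.** An algorithm *serves* $P\subseteq(0,1)$ if the following hold.

- It is standard and has fixed tolerance.
- All its representations compute monotone conjunctions, and for every $n$ and $\varepsilon$ one of them computes the full conjunction.
- It evolves $\mathcal C$ over $\{\mathcal B_{n,p}:p\in P\}$.

The representations may carry arbitrary auxiliary information, and the mutations need not be local.

Fix an algorithm that serves $P$. We use it only with $\varepsilon=1/n$ and $\delta=1/2$, and write $t_n$ for its tolerance. There is an integer $R\ge1$, depending only on the algorithm, such that for all large $n$ a run examines at most $n^R$ representations and
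$$n^{-R}\le t_n\le n^{-1/2}. \tag{5}$$
By Definition 2, we may also assume $s\ge n^{2R+2}$.

### 7.1 On the Necessity of Resonance

As in lower bounds for statistical queries [11, 9], we compare the real run with one that does not depend on the target.

**Lemma 7.** *For every $p\in P$ and every sufficiently large $n$, there are integers $i\ge0$ and $1\le r\le R$ with*
$$\left|\frac{t_n}{2p^i}-(1-p^r)\right|\le n^{-1/5}.$$

*Proof.* Suppose that this fails for infinitely many $n$, and take a large such $n$. Implied constants depend only on $p$ and $R$. Write $t=t_n$, and for $i\ge0$ and $r\ge1$ let
$$\rho_i=\frac{t}{2p^i},\qquad \Phi(i,r)=1-p^r-\rho_i .$$
By assumption, $|\Phi(i,r)|>n^{-1/5}$ whenever $r\le R$.

*The length of the target.* There are $\Theta(\log n)$ integers $\ell$ with $n^{-1/2}\le p^\ell\le n^{-1/4}$. We claim that for one of them, no value $\Phi(i,r)$ lies in
$$I_\ell=\big[(1-p)p^\ell,\ 3p^{\ell-R}\big].$$
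If $\Phi(i,r)$ lies in one of these intervals, then $(1-p)/2<\rho_i<1$. This leaves $O(1)$ choices of $i$. Fix one, and let $z=1-\rho_i$. Apart from the smallest, all positive values of $z-p^r$ lie in $[(1-p)z,z]$. That smallest value and this interval meet only $O(1)$ of the intervals $I_\ell$. This proves the claim. Fix such an $\ell$, and let $c$ be a uniformly random target of length $\ell$.

*Typical hypotheses.* Let $K=\ln^2n$. Call $h$ *typical* if $|h|>K$ or $|h\cap c|\le R$. Put $\eta(h)=2p^{\ell-\min\{m,R\}}$, which lies in $[2p^\ell,2p^{\ell-R}]$. By (2), a typical $h$ satisfies
$$\mathrm{Perf}(h)=1-2p^\ell-2p^k(1-\eta(h))+O(p^K). \tag{6}$$
Here $p^K=n^{-\omega(1)}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all estimates in a run err by at most $tn^{-2/3}$. In that case, (6) also holds for $\nu(h)$, with error $O(tn^{-2/3})$.

*Comparing different lengths.* Let $h_1$ and $h_2$ be typical, of lengths $i$ and $i+r$. Put
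$$X=\nu(h_2)-\nu(h_1),\qquad E=\eta(h_1)-p^r\eta(h_2).$$
Then $|E|\le2p^{\ell-R}=O(n^{-1/4})$, and
$$X=2p^i(1-p^r-E)+O(tn^{-2/3}).$$
In particular $X>-t$, and
$$\frac{X-t}{2p^i}=\Phi(i,r)-E+O(\rho_in^{-2/3}). \tag{7}$$
We claim that
$$X>t\quad\Longleftrightarrow\quad\Phi(i,r)>3p^{\ell-R}. \tag{8}$$
If $\rho_i\ge2$, then $\Phi(i,r)\le-\rho_i/2$, and both sides of (8) are false. If $\rho_i<2$, the error term in (7) is $o(p^\ell)$, and there are three cases.

- If $\Phi(i,r)>3p^{\ell-R}$, then $\Phi(i,r)-E>p^{\ell-R}$, so (7) is positive.
- If $\Phi(i,r)\le3p^{\ell-R}$ and $r\le R$, then $\Phi(i,r)<-n^{-1/5}$, so (7) is negative.
- If $\Phi(i,r)\le3p^{\ell-R}$ and $r>R$, then $\Phi(i,r)<(1-p)p^\ell$ by the choice of $\ell$. Also $E\ge2p^\ell-2p^{R+1}p^{\ell-R}=2(1-p)p^\ell$. So (7) is negative.

This proves (8). When its right side holds, the move from $h_1$ to $h_2$ is beneficial and the reverse move is deleterious. Otherwise both moves are neutral.

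*Comparing equal lengths.* Call a length $k$ *deep* if $\rho_k\ge(1-p)/2$. By (6), the estimates for two typical hypotheses of the same deep length differ by $O(tn^{-1/4})$. So moves between them are neutral.

*The blind run.* Start the algorithm at the full conjunction, whose length is deep. Instead of using samples, declare neighbors of equal length neutral, and classify the others by the right side of (8). Call this the *blind run*. If $i$ is not deep, then $\Phi(i,r)>(1-p)/2$ for every $r$. So the blind run stays at deep lengths.

The blind run is independent of $c$. A fixed hypothesis is atypical with probability at most $(K\ell/n)^{R+1}$. Hence, with probability $1-o(1)$, all of the at most $n^R$ hypotheses examined by the blind run are typical.

Use the same random choices for mutation and selection in the real run. By induction on the generations, the two runs coincide with probability $1-o(1)$. The final hypothesis is then typical, and by (6) its performance is at most $1-2p^\ell+O(p^K)<1-1/n$. So for some target the algorithm fails with probability $1-o(1)$, a contradiction. ∎

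### 7.2 On Simultaneous Resonance

Let $p,p'\in P$, and put $\lambda=\ln(1/p)$ and $\lambda'=\ln(1/p')$. For all large $n$, Lemma 7 gives integers $i_n,i'_n\ge0$ and $r_n,r'_n\in\{1,\dots,R\}$ such that
$$\begin{aligned}\ln(2/t_n)&=i_n\lambda-\ln(1-p^{r_n})+O(n^{-1/5})\\&=i'_n\lambda'-\ln(1-p'^{\,r'_n})+O(n^{-1/5}).\end{aligned} \tag{9}$$

**Lemma 8.** *The ratio $\lambda/\lambda'$ is rational.*

*Proof.* Given a large $n$, consider the dimensions $n^{(4R)^a}$ for $0\le a\le R^2$. Two of them, $n_1<n_2$, have the same pair $(r,r')$. Since $n_2\ge n_1^{4R}$, (5) gives
$$\ln n\le\ln(t_{n_1}/t_{n_2})=O(\ln n).$$
Subtract the two instances of (9). The logarithmic terms on the right cancel, and we obtain positive integers $A_n,B_n=O(\ln n)$ with
$$|A_n\lambda-B_n\lambda'|=O(n^{-1/5}).$$
We now use the classical argument of comparing consecutive approximations:
$$(A_nB_{n+1}-A_{n+1}B_n)\lambda'=A_n(B_{n+1}\lambda'-A_{n+1}\lambda)+A_{n+1}(A_n\lambda-B_n\lambda')\longrightarrow0 .$$
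The integer $A_nB_{n+1}-A_{n+1}B_n$ therefore vanishes for all large $n$. So $B_n/A_n$ is eventually constant, and it converges to $\lambda/\lambda'$. ∎

The next lemma uses the finiteness theorem for the unit equation ([1]; see also [6, Theorem 1.1]): *if $\Gamma$ is a subgroup of $\mathbb C^*$ of finite rank, then $x+x'=1$ has only finitely many solutions with $x,x'\in\Gamma$.*

**Lemma 9.** *The set $P$ is finite.*

*Proof.* Fix $p\in P$. Let $\Gamma$ be the group of positive reals that have a positive integer power in the group generated by $p,\,1-p,\dots,1-p^R$. It has finite rank.

Let $p'\in P$. By Lemma 8, $p'\in\Gamma$, and $\lambda\mathbb Z+\lambda'\mathbb Z$ is a discrete subgroup of $\mathbb R$ contained in $\lambda\mathbb Q$. Take a subsequence on which $(r_n,r'_n)$ is a constant pair $(r,r')$. Along it, (9) shows that $i_n\lambda-i'_n\lambda'$ converges to $\ln(1-p^r)-\ln(1-p'^{\,r'})$. A discrete subgroup is closed, so this limit lies in $\lambda\mathbb Q$. Hence $1-p'^{\,r'}\in\Gamma$.

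Thus $(p'^{\,r'},\,1-p'^{\,r'})$ is one of the finitely many solutions of $x+x'=1$ in $\Gamma$. Since $r'\le R$, each solution accounts for at most $R$ values of $p'$. ∎

By Lemmas 8 and 9, the numbers $\ln(1/p)$ for $p\in P$ have a common positive integer multiple $\Lambda$. Taking $y=e^{-\Lambda}$ proves the following.

**Theorem 4.** *If an algorithm serves $P$, then $P$ is a finite subset of $\mathcal F_y$ for some $y\in(0,1)$.*

**Corollary 1.** *A set $P\subseteq(0,1)$ of algebraic numbers can be served if and only if it is finite and $\ln p/\ln p'$ is rational for all $p,p'\in P$. For real $p\in(0,1)$, the set $\{1/2,p\}$ can be served if and only if $\log_2p$ is rational. Every finite part of $\mathcal F$ can be served, but $\mathcal F$ cannot.*

*Proof.* Combine Theorems 3 and 4. In each positive case $y$ can be taken algebraic, and hence polynomial-time computable. ∎

**Corollary 2.** *No standard fixed-tolerance algorithm whose representations compute monotone conjunctions evolves $\mathcal C$ over all exchangeable distributions. Thus the number of tolerances in Theorem 2 is optimal.*

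*Proof.* Take the uniform distribution on the points with exactly one zero, and let $c$ be the full conjunction. Every other monotone conjunction has performance at most $1-2/n$. So for $\varepsilon=1/n$, such an algorithm must be able to represent $c$. This is the only value of $\varepsilon$ used in the proof of Theorem 4, which then gives a contradiction with $P=\{1/2,1/3\}$. ∎

## 8 Further Remarks

Binomial distributions are both product distributions and exchangeable. Theorems 1 and 2 show that exchangeability alone is enough, both for the structure theorem and for the convergence of local search. The price of this generality is a polynomial of high degree. Our analysis of Algorithm 1 uses $\tilde O(n^{24}/\varepsilon^4)$ examples per estimate, and we have not tried to optimize it. For a fixed and known $p$, the bounds of [3] are much better.

Theorem 4 depends on two features of the setting. First, evolution may start at a long hypothesis. The theorem therefore does not apply when the length is capped at $q$, which is the setting of the interval extension outlined in [3, Section 8]. Second, the algorithm must remain correct when its estimates improve. We leave open whether an algorithm with $\mathcal H=\mathcal C$ can use sampling noise deliberately, as a substitute for the coarse tolerance.
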